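\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Span}[1]{\operatorname{span}\{#1\}}

\title{Krylov decompositions and randomized Arnoldi factorizations:\\ a short proof of their equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized Krylov-Schur eigensolver of de Damas and Grigori rests on the theorem that every Krylov decomposition has the same space as a randomized Arnoldi factorization, which is essentially unique in the unreduced case. We prove this theorem by repeating one step: a linear form vanishes on a hyperplane, and on only one if the form is nonzero. No transformation of the decomposition, Householder reduction or implicit Q theorem is needed. A dimension count also gives the equivalence of the randomized Krylov-Schur and implicit restarts, without assuming that retained and discarded Ritz values are distinct.
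\end{abstract}

\noindent\textbf{Keywords.} Krylov decomposition, randomized Arnoldi, Krylov-Schur, implicit restarting

\noindent\textbf{AMS subject classification.} 65F15, 65F25, 15A23

\section{Introduction}

This note concerns the factorizations used to approximate a few solutions of $Ax=\lambda x$ when $A\in\R^{n\times n}$ is large. The approximations are drawn from a Krylov subspace
\[
\K_k(A,v_1):=\Span{v_1,Av_1,\dots,A^{k-1}v_1},
\]
whose dimension is kept small by restarting. The Implicitly Restarted Arnoldi method of \cite{Sor92} maintains a Hessenberg matrix through each restart. The Krylov-Schur method of \cite{Ste02a} gives up this structure and works with general Krylov decompositions. It is justified by \cite[Theorem 2.2]{Ste02a}, according to which each such decomposition is equivalent to an Arnoldi factorization. For related results, see \cite{Ste02b} on recognizing Krylov subspaces from their residuals and \cite{BG15} on rational Krylov decompositions.

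Sketching lowers the cost of orthogonalization in these methods by taking inner products in a space of small dimension; see \cite{BG22,NT24} and the survey \cite{dDGST25}. It leads to the randomized Implicitly Restarted Arnoldi method (rIRA) of \cite{dDG24}, the randomized Krylov-Schur method (rKS) of \cite{dDG25}, and the similarity-restoring variant of \cite{GKSS26}. The central result of \cite{dDG25}, Theorem 2.2 there, extends Stewart's theorem to this setting. Its proof follows Stewart's, and these two are the only proofs we know of. The decomposition goes through four transformations: a similarity that orthonormalizes the basis, a translation of the last vector, a Householder reflection of the residual row, and a Hessenberg reduction that must leave this row intact. Uniqueness is then taken from the randomized implicit Q theorem of \cite{dDG24}.

In this note, we replace the four transformations and the implicit Q theorem by a single step, which passes from a subspace to one of its hyperplanes. Existence holds because the step is always possible, and uniqueness holds because it leaves no choice. The sketch is used only to pick a normal vector to each hyperplane. The ingredients are classical. Hessenberg forms are described by chains of subspaces in \cite{AM86,JH02}. The operations $\cS\mapsto\{x\in\cS: Ax\in\cS\}$ and $\cS\mapsto\cS+A\cS$ are the downward and upward steps of \cite{Pop10} for almost invariant subspaces. The staircase algorithms of control theory \cite{Pai81} and Stewart's reduction both compute chains of this kind in coordinates. Our contribution is to build the chain directly from the given decomposition and to obtain both halves of the theorem from it.

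Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states and proves the equivalence theorem. Section~\ref{sec:restart} gives a short proof of the companion result \cite[Theorem 3.1]{dDG25}, which compares one cycle of rKS with one cycle of rIRA.

\subsection{Preliminaries}\label{sec:prelim}

We write $\Span{M}$ for the column space of a matrix $M$. A subspace $\cS$ is invariant if $A\cS\subset\cS$. A hyperplane of $\cS$ is a subspace of $\cS$ of dimension $\dim\cS-1$.

\begin{definition}[$\varepsilon$-embedding]
For $0\le\varepsilon<1$, a matrix $\Omega\in\R^{d\times n}$ is an $\varepsilon$-embedding for a subspace $\cW\subset\R^n$ when $(1-\varepsilon)\|x\|^2\le\|\Omega x\|^2\le(1+\varepsilon)\|x\|^2$ for all $x\in\cW$.
\end{definition}

We use only that $\Omega$ is then injective on $\cW$, so that $\langle x,y\rangle_\Omega:=(\Omega x)^T(\Omega y)$ is an inner product on $\cW$. The terms \emph{sketch-orthogonal} and \emph{sketch-orthonormal} refer to this inner product.

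\section{From Krylov decompositions to randomized Arnoldi factorizations}\label{sec:main}

This section recalls the two factorizations and proves that they are equivalent. It closes with the role of breakdown and a formula for the starting vector.

\subsection{The two factorizations}

\begin{definition}[Krylov decomposition of order $k$]
This is a relation
\begin{equation}\label{eq:KD}
AU=UB+ub^T,\qquad U\in\R^{n\times k},\quad B\in\R^{k\times k},\quad b\in\R^k,
\end{equation}
in which the $k+1$ columns of $(U\;u)$ are linearly independent. Its \emph{basis} is $U$ and its \emph{space} is $\Span{U\;u}$.
\end{definition}

The further requirement of \cite{dDG25} that $B$ be non-singular will not be needed.

\begin{definition}[Randomized Arnoldi factorization of order $k$]
This is a Krylov decomposition
\begin{equation}\label{eq:RA}
AV=VH+\beta v_{k+1}e_k^T,\qquad V=(v_1\;\cdots\;v_k),
\end{equation}
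in which $v_1,\dots,v_{k+1}$ are sketch-orthonormal and $H=(h_{ij})$ is upper Hessenberg. We set $h_{k+1,k}:=\beta$. The matrix $H$ is \emph{unreduced} if $h_{j+1,j}\ne0$ for all $j<k$. The factorization has \emph{no breakdown} if $\dim\K_{k+2}(A,v_1)=k+2$.
\end{definition}

A factorization is \emph{essentially unique} in a class if every member of the class is obtained from it by replacing $v_j$ with $s_jv_j$ and $h_{ij}$ with $s_is_jh_{ij}$, for some signs $s_j=\pm1$.

\subsection{The equivalence theorem}

\begin{theorem}\label{th:main}
Let \eqref{eq:KD} be a Krylov decomposition with space $\cW$, and let $\Omega$ be an $\varepsilon$-embedding for $\cW$.
\begin{enumerate}
\item[(i)] There is a randomized Arnoldi factorization \eqref{eq:RA} with space $\cW$ and with $\Span{V}=\Span{U}$.
\end{enumerate}
Moreover, any randomized Arnoldi factorization \eqref{eq:RA} with space $\cW$ has the following properties.
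\begin{enumerate}
\item[(ii)] If it has no breakdown, then $\cW=\K_{k+1}(A,v_1)$, $H$ is unreduced, $\beta\neq0$, and it is essentially unique among all those with space $\cW$.
\item[(iii)] If $H$ is unreduced, with or without breakdown, then it is essentially unique among those with space $\cW$ and starting vector $v_1$.
\end{enumerate}
\end{theorem}

It is a standing assumption of \cite[Section 2.1]{dDG25} that Krylov subspaces have full dimension, so that there is no breakdown. Parts (i) and (ii) therefore give all of \cite[Theorem 2.2]{dDG25}, where $e_{k+1}^T$ is a misprint for $e_k^T$. Part (iii) is the uniqueness supplied there by the implicit Q theorem. Parts (i) and (iii) do not use the standing assumption, and Remark~\ref{rem:breakdown} shows that (ii) is false without it. The case $\Omega=I$ is the deterministic theorem.

We first restate \eqref{eq:RA} in terms of subspaces.

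\begin{lemma}\label{lem:chain}
Let $v_1,\dots,v_{k+1}$ be a sketch-orthonormal basis of $\cW$, and put $\cV_j:=\Span{v_1,\dots,v_j}$ and $\cV_0:=\{0\}$. Then \eqref{eq:RA} holds for some upper Hessenberg $H$ and some $\beta$ if and only if
\begin{equation}\label{eq:chain}
A\cV_j\subset\cV_{j+1},\qquad j=1,\dots,k.
\end{equation}
In that case $h_{j+1,j}=0$ exactly when $\cV_j$ is invariant, and the subspaces $\cV_j$ determine the factorization up to signs.
\end{lemma}

\begin{proof}
Column $j$ of \eqref{eq:RA} reads $Av_j=\sum_{i\le j+1}h_{ij}v_i$. Such coefficients exist for all $j\le k$ if and only if \eqref{eq:chain} holds. Since $A\cV_{j-1}\subset\cV_j$, the subspace $\cV_j$ is invariant exactly when $Av_j\in\cV_j$, that is, when $h_{j+1,j}=0$. Finally, $v_j$ is one of the two unit normals to $\cV_{j-1}$ in $\cV_j$ for the sketched inner product, and $h_{ij}=\langle v_i,Av_j\rangle_\Omega$.
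\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Put $\cV_{k+1}:=\cW$ and $\cV_k:=\Span{U}$, so that $A\cV_k\subset\cV_{k+1}$ by \eqref{eq:KD}. Suppose that $\cV_j$, with $1\le j\le k$, is a hyperplane of $\cV_{j+1}$ and that $A\cV_j\subset\cV_{j+1}$. Write $\cV_j$ as the kernel of a linear form $\varphi$ on $\cV_{j+1}$. The linear form $x\mapsto\varphi(Ax)$ on $\cV_j$ vanishes on some hyperplane $\cV_{j-1}$ of $\cV_j$, which means that $A\cV_{j-1}\subset\cV_j$. Repeating this for $j=k,\dots,1$ gives a chain $\{0\}=\cV_0\subset\dots\subset\cV_{k+1}$ that satisfies \eqref{eq:chain}. Take for $v_j$ a unit normal to $\cV_{j-1}$ in $\cV_j$ for the sketched inner product, and apply Lemma~\ref{lem:chain}.

For (ii) and (iii), let $(\cV_j)$ be the chain of the given factorization and $(\cV_j')$ that of a second one, with $\cV'_{k+1}=\cV_{k+1}=\cW$. By Lemma~\ref{lem:chain}, uniqueness amounts to the equality of the two chains.

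(ii) By \eqref{eq:chain}, $\K_{k+1}(A,v_1)\subset\cW$, and the dimensions agree. No $\cV_j$ with $j\ge1$ is invariant, since it would then contain $\K_{k+2}(A,v_1)$. In particular all $h_{j+1,j}$ are nonzero. If $\cV_j'=\cV_j$, the two hyperplanes $\cV_{j-1}$ and $\cV'_{j-1}$ lie in the proper subspace $\{x\in\cV_j: Ax\in\cV_j\}$ of $\cV_j$, so both are equal to it. Hence the chains agree, from $j=k+1$ downward.

(iii) If $\cV_j'=\cV_j$ and $1\le j<k$, then $\cV_j+A\cV_j$ is larger than $\cV_j$, because $h_{j+1,j}\neq0$. It lies in $\cV_{j+1}$ and in $\cV'_{j+1}$, so both are equal to it. Hence the chains agree, from $j=1$ upward.
\end{proof}

\subsection{Breakdown and the starting vector}

\begin{remark}\label{rem:breakdown}
The uniqueness argument in (ii) uses only that $\cV_2,\dots,\cV_{k+1}$ are not invariant. This condition is also necessary. If one of these $\cV_j$ is invariant, any of its hyperplanes can serve as $\cV_{j-1}$, and the construction in (i) continues from there. For example, take $A=\operatorname{diag}(1,2,3)$, $\Omega=I$ and $k=2$. Every unit vector without zero entries starts a factorization with $H$ unreduced, $\beta\ne0$ and space $\R^3$.

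When $H$ is unreduced and $\beta\neq0$, only $\cW$ itself can be invariant. Even then, the argument in (ii), started at $j=k$, gives essential uniqueness among the factorizations with the same $\cW$ and the same $\Span{V}$.
\end{remark}

\begin{remark}
Without breakdown, we have $\cV_{j-1}=\{x\in\cV_j: Ax\in\cV_j\}$ for all $j$. Thus $\cV_1$ consists of the vectors $x$ for which $x,Ax,\dots,A^{k-1}x$ all lie in $\Span{U}$. By \eqref{eq:KD}, $AUy$ lies in $\Span{U}$ exactly when $b^Ty=0$, and it then equals $UBy$. The starting vector is therefore $v_1=Uy/\|\Omega Uy\|$, where $y\ne0$ solves
\[
b^Ty=b^TBy=\dots=b^TB^{k-2}y=0.
\]
In particular, its direction does not depend on the sketch.
\end{remark}

\section{Equivalence of the two restarts}\label{sec:restart}

This section compares one cycle of rKS with one cycle of rIRA. That an implicit restart acts as a polynomial filter is known from \cite{Sor92,Mor96}, and from \cite{dDG24} in the randomized setting. We identify the result of both restarts with the filtered subspace by counting dimensions.

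\subsection{One cycle of each method}

Let $m=k+p$ with $p\geq1$, and let $E\in\R^{m\times k}$ hold the first $k$ columns of $I_m$. The rIRA method starts from \eqref{eq:RA}, and rKS starts from \eqref{eq:KD} with $(U\;u)$ sketch-orthonormal. Both perform $p$ expansion steps. A step moves the last vector into the basis, multiplies it by $A$, and sketch-orthonormalizes the product against the basis to obtain a new last vector. After an orthogonal change of basis to an ordered Schur form in the case of rKS, the results are
\begin{equation}\label{eq:expanded}
AV_m=V_mH_m+\beta_mv_{m+1}e_m^T,\qquad
AU_m=U_mT_m+u_{m+1}b_m^T,\qquad
T_m=\begin{pmatrix}T_{11}&T_{12}\\0&T_{22}\end{pmatrix}.
\end{equation}
The eigenvalues of $T_{22}\in\R^{p\times p}$ are the Ritz values to be discarded. Let $\psi$ be the characteristic polynomial of $T_{22}$.

Each method then contracts to a Krylov decomposition of order $k$. For rKS, the new basis is $U_mE$. For rIRA, the roots of $\psi$ are used as shifts. Write $\psi=\psi_1\cdots\psi_s$ with real factors of degree one or two, put $H^{(0)}=H_m$, and perform the QR steps
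\[
\psi_i(H^{(i-1)})=Q_iR_i,\qquad H^{(i)}=Q_i^TH^{(i-1)}Q_i.
\]
The new basis is $V_mQE$, where $Q=Q_1\cdots Q_s$. Since $\psi_i(H_m)Q_1\cdots Q_{i-1}=Q_1\cdots Q_iR_i$, induction gives the standard identity
\begin{equation}\label{eq:QR}
\psi(H_m)=QR,\qquad R=R_s\cdots R_1\ \text{ upper triangular}.
\end{equation}

\subsection{Both restarts retain the same subspace}

\begin{theorem}\label{th:restart}
Write $\K_j=\K_j(A,v_1)$. Assume that $\dim\K_{m+1}=m+1$ and that $\Omega$ is an $\varepsilon$-embedding for $\K_{m+1}$. Let the two methods start from decompositions with the same space and with $\Span{U}=\Span{V}$. Then $H_m$ and $T_m$ are similar. After contraction, both bases span $\psi(A)\K_k$ and both decompositions have the space $\psi(A)\K_{k+1}$.
\end{theorem}

This contains \cite[Theorem 3.1]{dDG25}. The proof given there matches two invariant subspaces through their eigenvalues, and for this it assumes that $T_{11}$ and $T_{22}$ have no eigenvalue in common. The same assumption appears in \cite[Lemma 3.1]{GKSS26}. It plays no role below.

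\begin{proof}
By \eqref{eq:chain} and a comparison of dimensions, the initial bases span $\K_k$ and the initial space is $\K_{k+1}$. An expansion step turns a decomposition with space $\cW$ into one whose basis spans $\cW$ and whose space is $\cW+A\cW$. So in \eqref{eq:expanded} both bases span $\K_m$ and both spaces are $\K_{m+1}$.

For $x\in\K_m$, let $Cx$ be the sketch-orthogonal projection of $Ax$ onto $\K_m$. Then $CV_m=V_mH_m$ and $CU_m=U_mT_m$, so $H_m$ and $T_m$ are similar. As $C$ agrees with $A$ on $\K_{m-1}$ and $\psi$ has degree $p$,
\[
\cS:=\psi(A)\K_k=\psi(C)\K_k.
\]
The polynomials $\psi(t)t^i$, $0\le i\le k$, have distinct degrees not exceeding $m$, so the vectors $\psi(A)A^iv_1$ are independent. Hence $\cS$ has dimension $k$, and $\cS+A\cS=\psi(A)\K_{k+1}$ has dimension $k+1$.

The last $p$ rows of $\psi(T_m)$ vanish by the Cayley-Hamilton theorem. Together with \eqref{eq:QR} and $\K_k=\Span{V_mE}$, this gives
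\[
\cS\subset\Span{U_m\psi(T_m)}\subset\Span{U_mE},\qquad
\cS=\Span{V_mQRE}\subset\Span{V_mQE}.
\]
Both new bases have $k$ columns, so both span $\cS$. Each new space has dimension $k+1$ and contains $\cS+A\cS$, so it equals $\psi(A)\K_{k+1}$.
\end{proof}

\section{Conclusion}

A Krylov decomposition provides the two largest members of a chain of subspaces with $A\cV_j\subset\cV_{j+1}$. The other members are found by imposing one linear condition at a time, and they are forced in the absence of breakdown. The unit normals along the chain form the randomized Arnoldi basis. The argument holds for any inner product on the space of the decomposition, so it treats the deterministic and randomized theorems together. It is an argument in exact arithmetic, and orthogonal transformations remain the appropriate way to compute the factorization in floating point.

\end{document}
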